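# Aoyagi's Bounds for Vandermonde Matrix-Type Singularities without Blowups

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Aoyagi's three upper bounds for the real log canonical thresholds of Vandermonde matrix-type singularities at the origin. The first two bounds are proved both when all columns of the coefficient matrix vary and when one column is fixed. The third, as in the original theorem, concerns the case in which all columns vary. For each bound, we exhibit a set on which the defining polynomials are small and compute its volume. The tools are polynomial interpolation, Fubini's theorem and the inverse function theorem.

## 1. Introduction

A learning system infers an unknown distribution from samples. Many useful models, including layered neural networks and normal mixtures, have a degenerate Fisher information matrix, so their accuracy cannot be found by counting parameters. Watanabe [2] showed that Bayesian estimation in such models is governed by the learning coefficient, which is the real log canonical threshold of the Kullback function.

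For three-layered neural networks and normal mixtures, computing this threshold leads to Vandermonde matrix-type singularities. The main result of Aoyagi [1, Theorem 5] gives three upper bounds for their thresholds. Her proof of the first bound is a recursive blowup, in which generators of an ideal are transformed by two nested inductions. It relies on a theorem that locates a deepest singular point and a theorem that adds variables. The other two bounds are quoted there from earlier work.

In this paper, we prove the whole theorem by estimating volumes. For the first bound, we pass a polynomial curve through some of the hidden units. In coordinates adapted to this curve, the required set is a box, and the numerator of the bound is read from its side lengths. For the second bound, the defining polynomials of lowest degree serve as coordinates. The third bound is immediate. We use no blowup, induction or computation with ideals, and we assume no theorem or lemma of [1].

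Exact thresholds were obtained earlier for reduced rank regression [3] and for input dimension one [4], and earlier bounds appear in [5]. The relation between thresholds and volumes is standard [2]. The idea of bounding the threshold by shrinking all input weights at a common rate is due to Watanabe [6]; see also [7]. The closest recent work is by Kurumadani [8], whose general formula recovers the second and third bounds when all columns vary. His proof applies the inverse function theorem and then makes further transformations to reach a normal crossing. Appendix B uses the same inverse function step, omits the further transformations and allows a fixed column. To our knowledge, the recursion in [1] has been the only proof of the first bound in full generality. Our coordinates in Appendix A can be viewed as a closed-form replacement for its successive substitutions, and our side lengths were suggested by its final formula.

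Section 2 relates learning coefficients to volumes. Section 3 states the theorem and reduces it to two constructions, which are carried out in Appendices A and B. Section 4 concludes.

## 2. Learning Coefficients and Volumes

Let $q(x)$ be a true density that is realized by a model $p(x|w)$. The Kullback function is
$$K(w)=\int q(x)\log\frac{q(x)}{p(x|w)}\,dx .$$
Under the assumptions of [2], with a positive prior, the expected Bayesian generalization error for $n$ samples is $\lambda/n+o(1/n)$. Here $\lambda$ is the least of the following thresholds of $K$ over its zeros. This fact is only motivation and is not used below.

**Definition 1.** For a real analytic function $f\ge0$ near $w^*$, the log canonical threshold is
$$\lambda_{w^*}(f)=\sup\{c>0:\ f^{-c}\text{ is integrable on some neighborhood of }w^*\}.$$

We write $|\cdot|$ for the maximum norm of a vector, $\|\cdot\|$ for the Frobenius norm of a matrix, and $x_+=\max\{x,0\}$. The constants in $O(\cdot)$ and $\gtrsim$ do not depend on the small parameter $t$ or $\varepsilon$, or on the point of the set under consideration.

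**Lemma 1.** *Let $D\ge0$ and $E>0$. Suppose that every neighborhood $U$ of $0$ contains, for all small $t>0$, a measurable set of volume $\gtrsim t^D$ on which $f=O(t^{2E})$. Then $\lambda_0(f)\le D/(2E)$.*

(Proof) We have $\int_U f^{-c}\gtrsim t^{D-2Ec}$. If $c>D/(2E)$, the right side tends to infinity as $t\to0$. Q.E.D.

## 3. Main Theorem and Vandermonde Matrix-Type Singularities

Fix positive integers $M,N,H,Q$. A *unit* is a pair $(a_h,b_h)\in\mathbb R^M\times\mathbb R^N$, where $1\le h\le H$. We say that a monomial has *level* $n$ if its degree is $Qn+1$.

**Definition 2.** Let $A_{M,H}$ be the matrix with columns $a_1,\dots,a_H$. Let $B^{(Q)}_{H,N}$ be the matrix with columns $(\varphi(b_1),\dots,\varphi(b_H))^{\mathsf T}$, where $\varphi$ runs over the monomials in $N$ variables of levels $0,\dots,H-1$. The *Vandermonde matrix-type singularities* considered here are those of
$$f=\|A_{M,H}B^{(Q)}_{H,N}\|^2=\sum_\varphi\Big\|\sum_{h=1}^H a_h\varphi(b_h)\Big\|^2$$
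and of
$$f^*=\|(A_{M,H-1},a^*)B^{(Q)}_{H,N}\|^2,$$
in which one column is a constant $a^*\in\mathbb R^M$.

By symmetry, the fixed column may be assigned to any unit. The proofs below are unchanged if $0,\dots,H-1$ is replaced by any other finite range of levels.

**Theorem 1 (Method of rescaling).** *Let $1\le i\le H$, and assign the fixed column to one of the units $i,\dots,H$. For a function $\varphi$ on $\mathbb R^N$, put*
$$\langle\varphi\rangle=\sum_{h=i}^H a_h\varphi(b_h)\in\mathbb R^M .$$
*Let $\kappa,\Delta\ge0$ be integers. Suppose that, for every $\eta>0$ and all small $\varepsilon>0$, there is a measurable set $S_\varepsilon$ in the variables of the units $i,\dots,H$ such that:*

*(i) on $S_\varepsilon$, every variable column satisfies $|a_h|\le\eta$, and every $b_h$ is $O(1)$;*

*(ii) $\operatorname{vol}S_\varepsilon\gtrsim\varepsilon^\Delta$;*

*(iii) on $S_\varepsilon$, we have $\langle\varphi\rangle=O(\varepsilon^{\kappa-n})$ for every monomial $\varphi$ of level $n<\kappa$.*

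*Then*
$$\lambda_0(f^*)\le\frac{(H-i+1)N+M(i-1)(Q\kappa+1)+Q\Delta}{2(Q\kappa+1)}.\tag{1}$$

(Proof) By (i), the estimate in (iii) also holds for $n\ge\kappa$. Put $E=Q\kappa+1$ and $\varepsilon=t^Q$. Take the points of $S_\varepsilon$ and multiply $b_i,\dots,b_H$ by $t$. For $h<i$, allow $|a_h|\le t^E$ and $|b_h|\le\eta$.

For small $t$, the resulting set lies in the cube of radius $\eta$ about $0$. Its volume is $\gtrsim t^D$, where $D$ is the numerator in (1). On this set, a monomial of level $n$ satisfies
$$\sum_{h=1}^H a_h\varphi(b_h)=O(t^E)+t^{Qn+1}\,O(t^{Q(\kappa-n)})=O(t^E).$$
Lemma 1 gives (1). Q.E.D.

The following example shows the idea of the main construction.

**Example 1.** Let $H=2$, $i=\kappa=1$, $a_2=a^*$ and $b_h=(x_h,y_h)\in\mathbb R\times\mathbb R^{N-1}$. Let $b_1$ determine a line by $x_1\in[1,2]$ and $y_1=\gamma x_1$, with $|\gamma|\le1$. For a small constant $\delta$, require
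$$|x_2|\le\delta,\qquad |y_2-\gamma x_2|\le\varepsilon,\qquad |a_1x_1+a^*x_2|\le\varepsilon .$$
Since $b_2$ is within $\varepsilon$ of the line, the last condition makes $\langle\varphi\rangle=O(\varepsilon)$ for all $N$ coordinates $\varphi$. Thus $\Delta=M+N-1$, and
$$\lambda_0(f^*)\le\frac{2N+Q(M+N-1)}{2Q+2}.$$

We now state the bounds. For $1\le i\le s\le H$ and labels $k(1),\dots,k(s)\in\{1,\dots,N\}$, set
$$\operatorname{count}(i,h,j)=\#\{g:\ i\le g\le h,\ k(g)=j\},$$
$$r_h=\operatorname{count}(i,h,k(h))-1\quad(i\le h\le s),\qquad \kappa=r_s,$$
$$C=\#\{j:\ 1\le j\le N,\ \operatorname{count}(i,s,j)=0\}.$$
Define
$$d_i(s)=(N-1)Q\sum_{h=i}^s r_h,\qquad d_i'(s)=M(i-1)(Q\kappa+1)+MQ\sum_{h=i}^{s}(\kappa-r_h)_+,$$
$$d_i''(s)=(H-s)Q\times\begin{cases}0,&\kappa=0,\\ C+(N-1)(\kappa-1),&\kappa\ge1,\ N-1\le M,\\ C+M(\kappa-1),&\kappa\ge1,\ C\le M<N-1,\\ M\kappa,&\kappa\ge1,\ M\le C.\end{cases}$$
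The cases agree where they overlap.

**Theorem 2 (Aoyagi [1, Theorem 5]).** *Let*
$$\mathrm{bound}_1=\min_{i,\,s,\,k(1),\dots,k(s)}\frac{(H-i+1)N+d_i(s)+d_i'(s)+d_i''(s)}{2(Q\kappa+1)},$$
$$\mathrm{bound}_2=\frac{NH+MQ\sum_{n=0}^{k'-1}(k'-n)\binom{N+Qn}{N-1}}{2(Qk'+1)},\qquad \mathrm{bound}_3=\frac{MH}{2},$$
*where $k'\ge0$ is the largest integer with $NH\ge M\sum_{n=0}^{k'-1}(Qn+1)\binom{N+Qn}{N-1}$. Then*
$$\lambda_0(f)\le\min\{\mathrm{bound}_1,\mathrm{bound}_2,\mathrm{bound}_3\},\tag{2}$$
*and, for every $a^*\in\mathbb R^M$,*
$$\lambda_0(f^*)\le\min\{\mathrm{bound}_1,\mathrm{bound}_2\}.\tag{3}$$

(Proof) Appendices A and B prove (3) by constructing the sets required in Theorem 1.

Let $c>\min\{\mathrm{bound}_1,\mathrm{bound}_2\}$, and take any cube about $0$. By (3), for each value of $a_H$, the integral of $f^{-c}$ over the other variables is infinite. By Tonelli's theorem, so is the integral over the cube. This gives the first two bounds in (2).

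Finally, the set where $|a_h|\le t$ and $|b_h|\le\eta$ for all $h$ has volume $\gtrsim t^{MH}$, and $f=O(t^2)$ on it. Lemma 1 gives $\mathrm{bound}_3$. Q.E.D.

**Remark 1.** The statement in [1] writes $B^{(Q,m)}_{H,N}$. The degrees used in that paper are $Qn+1$, as here, so we omit $m$. Some displayed formulas were missing from the copy of [1] available to us. The quotient in $\mathrm{bound}_1$ follows its Appendix C, and $\mathrm{bound}_2$ and $\mathrm{bound}_3$ agree with the account of [1] in [8, Section 3.1].

## 4. Conclusions

Aoyagi's upper bounds follow from the volumes of explicit sets. The terms of the first bound have a direct meaning: each unit contributes the exponent of the volume in which it may move. The three nonzero cases of $d_i''(s)$ are three ways to make the product of a unit's weight and its distance from a curve small. The applications to three-layered neural networks and normal mixtures in [1, Sections 3.1 and 3.2] can use Theorem 2 as before. The method gives upper bounds only, and we make no claim about when they are exact.

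## Appendix A

We prove $\lambda_0(f^*)\le\mathrm{bound}_1$. Fix $i$, $s$ and the labels, and assign the fixed column to unit $s$. Put $p=N-1-C$, which is the number of labels other than $k(s)$ that occur among $k(i),\dots,k(s)$.

To each $h\in\{i,\dots,H\}$, attach three nonnegative exponents by the first applicable row of this table.

| Unit | $(\alpha_h,\beta_h,\beta_h')$ | $\Delta_h=M\alpha_h+p\beta_h+C\beta_h'$ |
|---|---|---|
| $h\le s$ | $((\kappa-r_h)_+,\ r_h,\ r_h)$ | $M(\kappa-r_h)_++(N-1)r_h$ |
| $h>s$; $\kappa=0$ or $M\le C$ | $(\kappa,\ 0,\ 0)$ | $M\kappa$ |
| $h>s$; $N-1\le M$ | $(0,\ \kappa-1,\ \kappa)$ | $C+(N-1)(\kappa-1)$ |
| $h>s$; otherwise | $(\kappa-1,\ 0,\ 1)$ | $C+M(\kappa-1)$ |

We have $\alpha_s=0$, and in every row
$$\alpha_h+\beta_h\ge\kappa-1,\qquad \alpha_h+\beta_h'\ge\kappa.\tag{4}$$
With $\Delta=\sum_{h=i}^H\Delta_h$, the right side of (1) is exactly the quotient in $\mathrm{bound}_1$. It therefore suffices to construct $S_\varepsilon$ for this $\kappa$ and $\Delta$.

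Divide the units $i,\dots,H$ into three classes.

- The units $h_0<\dots<h_{\kappa-1}$ are those in $[i,s-1]$ with label $k(s)$. Here $r_{h_n}=n$, so $\Delta_{h_n}=M(\kappa-n)+(N-1)n$.
- The units $g_1,\dots,g_p$ are the first occurrences in $[i,s]$ of the other labels. Here $r_{g_j}=0$, so $\Delta_{g_j}=M\kappa$.
- The remaining units form a set $R$, which contains $s$.

Write $b_h=(x_h,y_h)\in\mathbb R\times\mathbb R^{N-1}$, and let $0<\delta,\varepsilon\le1$. The constant $\delta$ is fixed in Step 5. We define $S_\varepsilon$ by choosing the variables in succession. Empty classes and empty blocks of coordinates are skipped.

**Step 1 (A curve).** Choose $x_{h_n}\in[2n+1,2n+2]$ for $0\le n<\kappa$. The numbers $x_{h_n}^Q$ are positive and distinct, so the matrix
$$V=\big(x_{h_m}^{Qn+1}\big)_{0\le n,m<\kappa}$$
is invertible by Vandermonde's formula. By compactness, $V$ and $V^{-1}$ are uniformly bounded. Choose $y_{h_m}=\gamma(x_{h_m})$, where
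$$\gamma(x)=\sum_{n=0}^{\kappa-1}\gamma_nx^{Qn+1},\qquad \gamma_n\in\mathbb R^{N-1},\quad|\gamma_n|\le\varepsilon^n .$$
The $y_{h_m}$ and the $\gamma_n$ determine each other linearly through $V$. Hence these choices have volume $\gtrsim\prod_{n<\kappa}\varepsilon^{(N-1)n}$.

**Step 2 (Adapted coordinates).** Let $e_1,\dots,e_{N-1}$ be the standard basis of $\mathbb R^{N-1}$. For $1\le j\le p$, choose
$$|x_{g_j}|\le\delta,\qquad y_{g_j}=\gamma(x_{g_j})+\tau_j,\qquad|\tau_j-e_j|\le\frac1{2N}.$$
These choices have volume $\gtrsim1$. The matrix $T=(\tau_1,\dots,\tau_p,e_{p+1},\dots,e_{N-1})$ is within $1/2$ of the identity in operator norm, so $T$ and $T^{-1}$ are uniformly bounded. Introduce coordinates $(x,z)$ on $\mathbb R^N$ by
$$y=\gamma(x)+Tz,\qquad z=(u,v)\in\mathbb R^p\times\mathbb R^C.\tag{5}$$
The Jacobian determinant is $\det T$. By construction, $z_{h_n}=0$ and $z_{g_j}=e_j$.

**Step 3 (The units in $R$).** For $h\in R$, choose
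$$|x_h|\le\delta,\qquad|u_h|\le\delta\varepsilon^{\beta_h},\qquad|v_h|\le\delta\varepsilon^{\beta_h'},\qquad|a_h|\le\delta\varepsilon^{\alpha_h}.$$
For $h=s$, omit the last condition, since $a_s=a^*$ is fixed. As $\alpha_s=0$, every $h\in R$ satisfies $a_h=O(\varepsilon^{\alpha_h})$ and contributes volume $\gtrsim\varepsilon^{\Delta_h}$.

**Step 4 (The remaining weights).** Let $u^{(j)}$ denote the $j$th coordinate of $u$. Choose first the $a_{g_j}$, and then the $a_{h_m}$, so that
$$|\langle u^{(j)}\rangle|=\Big|a_{g_j}+\sum_{h\in R}a_hu_h^{(j)}\Big|\le\delta\varepsilon^\kappa\qquad(1\le j\le p),\tag{6}$$
$$|\langle x^{Qn+1}\rangle|=\Big|\sum_{m<\kappa}V_{nm}a_{h_m}+\sum_{h\in R\cup\{g_1,\dots,g_p\}}a_hx_h^{Qn+1}\Big|\le\delta\varepsilon^{\kappa-n}\qquad(0\le n<\kappa).\tag{7}$$
Condition (6) places each $a_{g_j}$ in a cube of volume $\gtrsim\varepsilon^{M\kappa}$. Condition (7) places $(a_{h_m})_m$ in the image of a box under $V^{-1}$, of volume $\gtrsim\prod_{n<\kappa}\varepsilon^{M(\kappa-n)}$.

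All variables have now been chosen. By Fubini's theorem, the volumes in Steps 1–4 multiply to give $\operatorname{vol}S_\varepsilon\gtrsim\varepsilon^\Delta$. This is (ii).

**Step 5 (Conditions (i) and (iii)).** All the $b_h$ are bounded. For $h\in R$, we have $|a_h|\le1+|a^*|$ and $|u_h|\le\delta$, so (6) gives $|a_{g_j}|\le c_1\delta$. The second sum in (7) involves only units with $|x_h|\le\delta$, so (7) gives $|a_{h_m}|\le c_2\delta$. The constants $c_1,c_2$ are independent of $\delta$ and $\varepsilon$. Taking $\delta$ small in terms of $\eta$ proves (i).

Next, every unit $h\ge i$ satisfies
$$|a_h|\,|z_h|=O(\varepsilon^{\kappa-1}),\qquad|a_h|\,|v_h|=O(\varepsilon^\kappa).\tag{8}$$
For $h\in R$, this follows from (4). For $h=g_j$, we have $v_h=0$, and (6) with (4) gives $a_h=O(\varepsilon^{\kappa-1})$. For $h=h_n$, we have $z_h=0$.

It follows that $\langle\psi\rangle=O(\varepsilon^{\kappa-n})$ for every monomial $\psi$ in $(x,z)$ of level $n$. Indeed, for $n\ge\kappa$, boundedness suffices. For $n<\kappa$, there are three cases:

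- If $\psi$ is a power of $x$, use (7).
- If $\psi$ is a coordinate of $u$ or $v$, use (6) or the second estimate in (8).
- Otherwise, $n\ge1$ and $\psi$ is divisible by a coordinate of $z$. Use the first estimate in (8).

Finally, let $\varphi$ be a monomial in $(x,y)$ of level $n$. Substitute (5) and expand. A term $\gamma_mx^{Qm+1}$ that replaces a linear factor raises the level by $m$ and has coefficient $O(\varepsilon^m)$. Thus $\varphi$ is a finite sum of monomials in $(x,z)$ of levels $n+m$, with $m\ge0$, whose coefficients are $O(\varepsilon^m)$ and are the same for all units. Each contributes
$$O(\varepsilon^m)\,O(\varepsilon^{\kappa-n-m})=O(\varepsilon^{\kappa-n})$$
to $\langle\varphi\rangle$. This proves (iii), and Theorem 1 applies. Q.E.D.

## Appendix B

We prove $\lambda_0(f^*)\le\mathrm{bound}_2$. List the monomials of all levels as $\varphi_1,\varphi_2,\dots$, with levels $n_1\le n_2\le\cdots$, starting with the $N$ coordinates. There are $\binom{N+Qn}{N-1}$ monomials of level $n$. We apply Theorem 1 with $i=1$, an arbitrary integer $\kappa\ge0$, and
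$$\Delta=M\sum_{l\ge1}(\kappa-n_l)_+=M\sum_{n=0}^{\kappa-1}(\kappa-n)\binom{N+Qn}{N-1}.$$
For $\kappa=k'$, the right side of (1) is $\mathrm{bound}_2$.

**Step 1 (Coordinates).** Let $a_H=a^*$. Applying one orthogonal matrix to all columns preserves the norm, the volume and the origin, so we may assume $a^*=(\sigma,0,\dots,0)^{\mathsf T}$. If $\sigma\ne0$, group the variables as
$$b'=(b_1,\dots,b_{H-1}),\qquad w_1=(b_H,a_{11},\dots,a_{1,H-1}),$$
$$w_m=(a_{m1},\dots,a_{m,H-1})\quad(2\le m\le M).$$
If $\sigma=0$, move $b_H$ from $w_1$ to $b'$, and treat the first row like the others.

Let $F_{ml}$ be the $m$th component of $\langle\varphi_l\rangle$. It is a polynomial in $(w_m,b')$ that vanishes at $w_m=0$. Put $q_m=\dim w_m$ and $G_m=(F_{m1},\dots,F_{mq_m})$. Rows with $q_m=0$ vanish identically and can be ignored. At $w_m=0$, the determinant of $\partial G_m/\partial w_m$ is
$$\sigma^N\det\big(\varphi_{N+l}(b_h)\big)_{1\le l,h<H}\quad(m=1),\qquad\det\big(\varphi_l(b_h)\big)_{1\le l,h<H}\quad(m\ge2).$$
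The first formula holds because nonlinear monomials have zero derivative at $b_H=0$, so the matrix is block triangular. An empty determinant equals $1$.

Both determinants are nonzero polynomials in $b'$, since different permutations contribute different monomials to their expansions. Choose $b_0'$ at which neither vanishes. By the inverse function theorem, $(G_1,\dots,G_M,b')$ are coordinates on a small neighborhood $W$ of $(w,b')=(0,b_0')$. Shrink $W$ so that it is bounded and, on it, $|w|\le\eta$ and $|w_m|=O(|G_m|)$. The last estimate is possible because $G_m$ has an invertible linear part in $w_m$. Hence, for every $l$,
$$F_{ml}=O(|w_m|)=O(|G_m|)\quad\text{on }W.\tag{9}$$

**Step 2 (The set).** Let $S_\varepsilon$ be the subset of $W$ on which
$$|F_{ml}|\le\varepsilon^{\kappa-n_l}\qquad(1\le m\le M,\ 1\le l\le q_m).$$
Condition (i) holds by the choice of $W$. In the new coordinates, $W$ contains a fixed cube about $(0,b_0')$, so
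$$\operatorname{vol}S_\varepsilon\gtrsim\prod_{m=1}^M\prod_{l=1}^{q_m}\varepsilon^{(\kappa-n_l)_+}\ge\varepsilon^\Delta .$$
This is (ii). The estimate $F_{ml}=O(\varepsilon^{\kappa-n_l})$ holds by definition for $l\le q_m$. For $l>q_m$, it follows from (9), because
$$|G_m|\le\varepsilon^{\kappa-n_{q_m}}\le\varepsilon^{\kappa-n_l}.$$
This is (iii), and Theorem 1 applies. Q.E.D.
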